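\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Change of Measure Can Cancel the Multilevel Gain of the Wasserstein Coupled Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multilevel particle filters for scalar diffusions with additive noise and non-contractive drift. For such models, Ballesio, Jasra, von Schwerin and Tempone combine Wasserstein coupled resampling with a change of measure that joins the fine and coarse paths by a spring. We prove that this combination can lose the whole multilevel gain, for every constant spring strength and all hierarchies of sufficiently small time steps. The example is a double well with minima at $\pm D$, and the task is to estimate the predictor after one observation. For $e^{-cD^2}\le\epsilon\le c$, the least cost of a mean square error $\epsilon^2$ is of order $\epsilon^{-3}$ with the spring, and $\mathcal O(\epsilon^{-2}|\log\epsilon|^{5/2})$ without it. The level corrections have the wrong mean unless the number of particles is exponential in $D^2$, and we identify the exponent in the limit of small steps. We also give one fixed model in which the two costs are $\epsilon^{-3+o(1)}$ and $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$, with the error measured uniformly over bounded Lipschitz test functions. In both examples, sampling the spring dynamics from a two-component mixture removes the loss. In the fixed model, no coupling that resamples pairs independently, combined with any change of measure with bounded weights, has a variance rate above one, although the forward rate is two.
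\end{abstract}

\section{Introduction}

Filtering a partially observed diffusion usually involves two approximations: a time discretization with step $h$, and a particle filter (PF) with $N$ samples. With the Euler method, a mean square error (MSE) of $\epsilon^2$ then costs $\mathcal O(\epsilon^{-3})$. The multilevel Monte Carlo method \cite{giles,heinrich} lowers this cost by adding, to a cheap coarse estimate, corrections computed from coupled simulations at consecutive steps.

The multilevel particle filter (MLPF) of \cite{mlpf} couples two PFs by a maximal coupling of their resampling indices. For additive noise, this gives corrections with variance $\mathcal O(h/N)$. Without data the variance is $\mathcal O(h^2/N)$, and this exponent is called the forward rate. Ballesio, Jasra, von Schwerin and Tempone \cite{wcpf} resample instead from the Wasserstein coupling of the two empirical filters. They prove a central limit theorem, bound the asymptotic variance by $\mathcal O(h)$ on a compact state space, and observe the rate $h^2$ numerically for additive noise. Time-uniform bounds on the asymptotic variance are given in \cite{jasra_yu}. Beh, Del Moral and Jasra \cite{beh} recently proved, under a nondegeneracy condition, that the order $h$ cannot be improved for maximally coupled resampling. Their bound does not concern the Wasserstein coupling.

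For unstable dynamics, such as a double well, the algorithm of \cite{wcpf} has a second ingredient, due to Fang and Giles \cite{fang}. A spring pulls the fine and coarse paths together, and Girsanov weights correct for it. The experiments in \cite{wcpf} suggest that this change of measure is needed, and that with it the cost is $\mathcal O(\epsilon^{-2})$. The analysis in \cite{fang} is for paths with a common starting point. We know of no analysis that includes resampling.

In this article, we show that the two ingredients can work against each other. The fine and coarse filters typically give a well probabilities that differ by an amount of order $h$. Resampling must therefore put the two members of some pairs in different wells, and these pairs carry the level correction. The spring acts strongly on them, so that both of their weights, although of mean one, are almost always negligible. The correction is deleted together with these pairs. Our results hold for every constant spring strength $S>0$ and all sufficiently small steps.
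\begin{itemize}
\item For a symmetric double well with minima at $\pm D$ and likelihoods with values in $[1,2]$, there is a threshold at $\log N\approx KD^2$, with $K$ explicit. Below it, the estimated correction to the probability of a well tends to zero as $D\to\infty$, at every fixed time. Above it, the estimate is consistent (Theorem~\ref{theo:threshold}).
\item For quadratic wells and one specific observation, the correction is of order $h$ while its estimate has mean $\mathcal O(h^{4/3})$, up to terms $\mathcal O(Ne^{-cD^2})$ (Theorem~\ref{theo:bias}). For $\epsilon\ge e^{-cD^2}$, no choice of levels and sample sizes then improves on the order $\epsilon^{-3}$. In a fixed model with infinitely many wells, the exponent $3$ persists as $\epsilon\to0$, for the error taken uniformly over test functions (Theorem~\ref{theo:cost}).
\item In both examples, the exponent is $2$ if the spring is removed, or if it is kept and the paths are sampled from a suitable mixture. The forward variance rate, however, is not attained by any scheme that resamples pairs independently and has bounded weights (Propositions~\ref{prop:upper} and \ref{prop:rate}).
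\end{itemize}

Three ideas are borrowed. The threshold rests on the principle of Chatterjee and Diaconis \cite{cd} that importance sampling needs a sample size exponential in the relative entropy. The finite-sample bound uses Lindeberg's replacement method. The mixture is an instance of defensive, or multiple, importance sampling \cite{hesterberg,veach}.

Our results do not conflict with the experiments in \cite{wcpf}, which correspond to $D=1$ and a different likelihood. They do not cover the state-dependent spring that is tested in \cite[Section 5.1]{fang}.

Section~\ref{sec:model} describes the models and the algorithm, and Section~\ref{sec:theory} states the results. The proofs are in the appendices.

\section{Model and Algorithm}\label{sec:model}

\subsection{Notations}

We write $\mu(\varphi)=\int\varphi\,d\mu$ and $M\varphi(x)=\int M(x,dy)\varphi(y)$. The set of $1$-Lipschitz functions $\R\to[0,1]$ is $\mathcal A$, and $\|\cdot\|_q$ is the $L_q$ norm. Positive constants $c,C$ may change from line to line. They may depend on $V,\chi,D_0,S$, introduced below, but not on $D,h,N,\epsilon$. A variable $Z$ is \emph{sub-Gaussian} if $\Pb(|Z|>r)\le Ce^{-cr^2}$ for all $r\ge0$. Level $l$ has step $h_l=2^{-l}$. Throughout, we use only levels with $h_l\le h_*$, where $h_*$ is a sufficiently small constant.

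\subsection{Partially Observed Diffusion}

The signal is the stationary diffusion
$$
dX_t=a(X_t)\,dt+dW_t,\qquad a=-\pi',\qquad X_0\sim\mu(dx)\propto e^{-2\pi(x)}dx.
$$
Let $M^l$ be its Euler kernel over unit time at level $l$, and $M^\infty$ the exact kernel. Let $G_n:\R\to[1,2]$ be proportional to the likelihood of the observation at time $n+1$. The predictors and filters are
$$
\eta_0^l=\mu M^l,\qquad \overline\eta_n^l(\varphi)=\frac{\eta_n^l(G_n\varphi)}{\eta_n^l(G_n)},\qquad \eta_{n+1}^l=\overline\eta_n^lM^l.
$$
Our potentials are built from a function $V$, on which we make the following assumptions.
\begin{itemize}
\item[({\bf A1})] $V\in\mathcal C^3(\R)$ is even, $V''$ and $V'''$ are bounded, $V(1)=0$, and $V(y)\ge c(|y|-1)^2$.
\item[({\bf A2})] $V(y)=\frac12(|y|-1)^2$ for $|y|\ge\frac12$, and $V(y)\ge\frac18$ otherwise.
\end{itemize}
The potential of \cite[Appendix A]{wcpf}, with its tilt set to zero, satisfies (A1). Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[\frac14,\infty)$.

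\paragraph{Double well (DW).} For $D\ge1$, let $\pi(x)=D^2V(x/D)$. The \emph{centres} are $\pm D$, and we set $p_{\pm D}=\frac12$. The process $X/D$ is the diffusion in the potential $V$ with noise coefficient $1/D$.

\paragraph{Multiple wells (MW).} Assume (A1--2). Let $D_0\ge16$ be a constant, chosen in Lemma~\ref{lem:target} independently of $S$. For $k\ge0$, put $D_k=2^kD_0$, $m_k=2(D_k-D_0)$ and $g_k=m_k+D_k$. Let $\pi(x)=x^2/2$ for $x\le0$, and
$$
\pi(x)=\frac{m_k}2+D_k^2\,V\Big(\frac{x-g_k}{D_k}\Big)+D_k\,\chi\Big(\frac{x-g_k}{D_k}\Big),\qquad m_k\le x\le m_{k+1}.
$$
The centres are the $m_k$, and $p_m=e^{-m}$. This is a single model, and $\mu$ has exponential tails.

\medskip
Let $m(x)$ be the centre nearest to $x$. In MW we have $\pi(x)\ge m(x)/2+(x-m(x))^2/16$. It follows that in both models $a$ vanishes at the centres and
\begin{equation}\label{eq:model}
|a'|,|a''|\le C,\qquad \mu(dx)\le Cp_{m(x)}e^{-c(x-m(x))^2}dx,\qquad \mu(m(x)=m)\ge cp_m,
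\end{equation}
with constants that depend only on $V$ and $\chi$.

A \emph{barrier} is the pair $(g,D)=(0,D)$ in DW, or any pair $(g,D)=(g_k,D_k)$ in MW. We consider only barriers with $D$ sufficiently large, and put
$$
\varphi_g(x)=\chi\Big(\frac{x-g}{D}\Big),\qquad p=\mu((g,\infty)).
$$
Then $\varphi_g\in\mathcal A$. In DW, $p=\frac12$. In MW, $ce^{-4D}\le p\le Ce^{-4D}$.

Except in Theorem~\ref{theo:threshold}, the first likelihood is
\begin{equation}\label{eq:G}
G_0(x)=G(x)=1+e^{-(x-m_*)^2},
\end{equation}
where $m_*$ is the leftmost centre. This represents a Gaussian measurement that may be an outlier.

\subsection{Change of Measure}

Fix a level $l$ and write $h=h_l$. The index $s\in\{f,c\}$ refers to the fine step $h$ or the coarse step $2h$, and $\tau_s=\tau_s(t)$ is $t$ rounded down to the corresponding grid. A \emph{weighted kernel} takes a pair $u=(x^f,x^c)$ to random positions $X^f,X^c$ and positive weights $w^f,w^c$ such that, for bounded measurable $\varphi$,
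\begin{equation}\label{eq:proper}
\E_u[w^s\varphi(X^s)]=M^s\varphi(x^s),\qquad s\in\{f,c\}.
\end{equation}
For $S\ge0$, let $U_0^s=x^s$, $\Delta=U^f-U^c$, and
\begin{equation}\label{eq:spring}
dU^f_t=\{a(U^f_{\tau_f})-S\Delta_{\tau_f}\}dt+dW_t,\qquad
dU^c_t=\{a(U^c_{\tau_c})+S\Delta_{\tau_c}\}dt+dW_t,
\end{equation}
where $W$ is a Brownian motion under $\Pb_u$. With the sign $+$ for $f$ and $-$ for $c$, set
$$
R^s=\exp\Big(\pm S\int_0^1\Delta_{\tau_s}dW_t-\frac{S^2}2\int_0^1\Delta_{\tau_s}^2dt\Big).
$$
Under $\Q_u^s=R^s\Pb_u$, the process $U^s$ is the ordinary Euler scheme. Hence both of the following satisfy \eqref{eq:proper}, with $X^s=U_1^s$.
\begin{itemize}
\item The \emph{spring kernel} of \cite{fang} and \cite[Appendix B]{wcpf} samples under $\Pb_u$ and sets $w^s=R^s$.
\item The \emph{balanced kernel} samples under $\frac12(\Q^f_u+\Q^c_u)$ and sets $w^s=2R^s/(R^f+R^c)$.
\end{itemize}
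To simulate the balanced kernel, one tosses a fair coin and gives $W$ the drift $S\Delta_{\tau_f}$ or $-S\Delta_{\tau_c}$ accordingly. The restoring term in the equation for $\Delta$ is unchanged, and $w^s\le2$. For $S=0$, both kernels are the usual synchronous coupling.

\subsection{Algorithm}

The coupled filter of \cite{wcpf}, with resampling at every observation, is as follows. Draw $x^1,\dots,x^N$ independently from $\mu$ and set $u_0^i=(x^i,x^i)$. For $n=0,1,\dots$:
\begin{enumerate}
\item Apply the weighted kernel independently to each $u_n^i$, to obtain $(X_n^{i,s},w_n^{i,s})_{s\in\{f,c\}}$.
\item Form the probability measures $\eta_n^{N,s}\propto\sum_iw_n^{i,s}\delta_{X_n^{i,s}}$ and $\overline\eta_n^{N,s}\propto G_n\eta_n^{N,s}$.
\item Draw $u_{n+1}^1,\dots,u_{n+1}^N$ independently from the Wasserstein coupling $\check\eta_n^N$. This is the law of the quantile functions of $\overline\eta_n^{N,f}$ and $\overline\eta_n^{N,c}$, evaluated at a common uniform variable.
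\end{enumerate}
The correction $[\eta_n^f-\eta_n^c](\varphi)$ is estimated by
$$
T_n^{l,N}(\varphi)=\eta_n^{N,f}(\varphi)-\eta_n^{N,c}(\varphi).
$$
An MLPF is specified by levels $l_0\le L$ and integers $N_{l_0},\dots,N_L\ge1$. It runs an ordinary PF at level $l_0$ and a coupled filter at each higher level, all independently, and returns
$$
\widehat\eta(\varphi)=\eta_1^{N_{l_0},l_0}(\varphi)+\sum_{l=l_0+1}^LT_1^{l,N_l}(\varphi).
$$
Its cost is $\sum_lN_l/h_l$. For the two kernels, let $\mathsf C^{\rm spr}_S(\epsilon)$ and $\mathsf C^{\rm bal}_S(\epsilon)$ be the least cost of an MLPF with $h_{l_0}\le h_*$ and
$$
\sup_{\varphi\in\mathcal A}\E\big[\{\widehat\eta(\varphi)-\eta_1^\infty(\varphi)\}^2\big]\le\epsilon^2.
$$

\section{Theoretical Results}\label{sec:theory}

\subsection{A Threshold for the Number of Particles}

For $\{s,s'\}=\{f,c\}$, define $y^s$ and $K^s$ by $y_0^s=-1$ and
$$
\dot y^s_t=-V'(y^s_{\tau_{s'}})+S(2-y^s_{\tau_f}-y^s_{\tau_c}),\qquad K^s=\frac{S^2}2\int_0^1(1-y^s_{\tau_s})^2dt.
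$$
For $S>0$, both $K^f$ and $K^c$ are positive. As $h\to0$, they converge to
$$
K=\frac{S^2}2\int_0^1(1-y_t)^2dt>0,\qquad\text{where}\quad \dot y=-V'(y)+2S(1-y),\quad y_0=-1.
$$

\begin{theorem}\label{theo:threshold}
Assume (A1). Consider DW with any measurable likelihoods $G_j:\R\to[1,2]$, which may depend on $D$. Use the spring kernel, and fix $S>0$, the level $l$, and $n\ge1$. Let $D\to\infty$ and $N=N(D)\to\infty$.
\begin{enumerate}
\item If $\limsup D^{-2}\log N<K^f\wedge K^c$, then $T_n^{l,N}(\varphi_g)\to0$ in probability.
\item If $\liminf D^{-2}\log N>K^f\vee K^c$, then $T_n^{l,N}(\varphi_g)-[\eta_n^f-\eta_n^c](\varphi_g)\to0$ in probability.
\end{enumerate}
\end{theorem}

The next result shows that the limit zero can be wrong. It also holds uniformly in the level, as a cost analysis requires.

\begin{theorem}\label{theo:bias}
Assume (A1--2) and \eqref{eq:G}. In DW, with the spring kernel and $S>0$, we have for all $h\le h_*$ and $N\ge1$
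$$
\big|[\eta_1^f-\eta_1^c](\varphi_g)\big|\ge ch-Ce^{-cD^2},\qquad
\big|\E[T_1^{l,N}(\varphi_g)]\big|\le Ch^{4/3}+CNe^{-cD^2}.
$$
\end{theorem}

When the exponential terms are negligible, the MLPF therefore has, to first order, the discretization bias of its \emph{coarsest} level.

\subsection{Variance and Multilevel Considerations}

Let $v_h=h|\log h|^{1/2}$ in DW, and $v_h=h$ in MW.

\begin{prop}\label{prop:upper}
Assume (A1--2) and \eqref{eq:G}. In either model, use the balanced kernel with $S\ge0$. For $\varphi\in\mathcal A$, $h\le h_*$ and $N\ge1$, the error $\mathcal E=T_1^{l,N}(\varphi)-[\eta_1^f-\eta_1^c](\varphi)$ satisfies
$$
|\E[\mathcal E]|\le\frac CN,\qquad \E[\mathcal E^2]\le C\Big(\frac{v_h}N+\frac1{N^2}\Big).
$$
\end{prop}

We now state our main result. The filter without a change of measure has cost $\mathsf C^{\rm bal}_0$.

\begin{theorem}\label{theo:cost}
Assume (A1--2) and \eqref{eq:G}. Let $S>0$ for the spring kernel and $S\ge0$ for the balanced kernel.
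\begin{enumerate}
\item In DW, for $e^{-cD^2}\le\epsilon\le c$,
$$
c\epsilon^{-3}\le\mathsf C^{\rm spr}_S(\epsilon)\le C\epsilon^{-3},\qquad \mathsf C^{\rm bal}_S(\epsilon)\le C\epsilon^{-2}|\log\epsilon|^{5/2}.
$$
\item In MW, for $0<\epsilon\le c$,
$$
\epsilon^{-3}e^{-C\sqrt{|\log\epsilon|}}\le\mathsf C^{\rm spr}_S(\epsilon)\le C\epsilon^{-3},\qquad \mathsf C^{\rm bal}_S(\epsilon)\le C\epsilon^{-2}|\log\epsilon|^2.
$$
\end{enumerate}
\end{theorem}

The lower bound in DW needs only the test function $\varphi_g$. In MW, the barrier that defines the test function depends on $\epsilon$.

Without data, the variance of a correction is $\mathcal O(h^2/N)$ in both models, by Lemma~\ref{lem:step}. One may ask whether a better coupling would give this rate in Proposition~\ref{prop:upper}.

\begin{prop}\label{prop:rate}
Assume (A1--2) and \eqref{eq:G}. In step 3 of the algorithm, replace $\check\eta_0^N$ by any coupling of $\overline\eta_0^{N,f}$ and $\overline\eta_0^{N,c}$ that is a measurable function of the past. Use any weighted kernel that has bounded weights and does not depend on $N$. Then, for $\varphi=\varphi_g$,
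$$
\liminf_{N\to\infty}N\E[\mathcal E^2]\ge cph-Ce^{-cD^2},
$$
with constants independent of the coupling and the kernel. In MW, for small $h$, there is a barrier for which the right side is at least $he^{-C\sqrt{|\log h|}}$.
\end{prop}

Thus the exponent one in the asymptotic variance bound of \cite{wcpf} cannot be raised, uniformly over $\mathcal A$, in a fixed model with additive noise.

\appendix

\section{Technical Results}

For $u=(x^f,x^c)$, put
$$
d=|x^f-x^c|,\qquad \omega=d+h(1+|a(x^f)|).
$$
Let $W^*=\sup_{t\le1}|W_t|$ and $\Xi=W^*+\sup_{t\le1}|\int_0^t\I_{\{\tau_f=\tau_c\}}a'(U^f_r)\,dW_r|$. The integrand is bounded, so $\Xi$ is sub-Gaussian under $\Pb_u$.

\begin{lem}\label{lem:step}
Suppose that $|a'|,|a''|\le C$.
\begin{enumerate}
\item[(a)] For $t\le1$, the displacements $|U_t^s-x^s|$ and the drifts in \eqref{eq:spring} are bounded by $C(|a(x^f)|+d+W^*)$. Also $|\Delta_t|\le C(\omega+h\Xi)$.
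\item[(b)] For the spring and balanced kernels, $\|w^s-1\|_{16}+\|X^f-X^c\|_{16}\le C\omega e^{C\omega^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The drifts at time $t$ are at most $|a(x^f)|+Cd+C\max_s\sup_{r\le t}|U_r^s-x^s|$ in absolute value. Gronwall's inequality gives the first claim. Next,
\begin{equation}\label{eq:delta}
\Delta_t=\Delta_0+J_t+\int_0^t\{a(U^f_{\tau_c})-a(U^c_{\tau_c})-S\Delta_{\tau_f}-S\Delta_{\tau_c}\}\,dr,
\end{equation}
where $J_t=\int_0^t\{a(U^f_{\tau_f})-a(U^f_{\tau_c})\}dr$. The function $J$ is piecewise linear, and its values on the grid are partial sums of $h\{a(U^f_{(2j+1)h})-a(U^f_{2jh})\}$. It\^o's formula for each term gives
\begin{equation}\label{eq:J}
\sup_{t\le1}|J_t|\le Ch(1+|a(x^f)|+d+\Xi).
\end{equation}
Gronwall's inequality completes (a).

Write $R^s=e^{Y-\Gamma/2}$, where $Y$ is the stochastic integral and $\Gamma$ its quadratic variation. By (a), $\Gamma\le C(\omega^2+h^2\Xi^2)$. For fixed $q\ge1$ and small $h_*$, the Cauchy--Schwarz and Burkholder inequalities give, under $\Pb_u$,
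$$
\E_u[(R^s)^q]\le\E_u[e^{(2q^2-q)\Gamma}]^{1/2}\le Ce^{C\omega^2},\qquad \|\log R^s\|_q\le C(\omega+\omega^2).
$$
Since $|R-1|\le(1+R)|\log R|$, (b) follows for the spring kernel. For the balanced kernel, $|w^s-1|\le|\log R^f|+|\log R^c|$. By Cauchy--Schwarz, the density $(R^f+R^c)/2$ costs a further factor $Ce^{C\omega^2}$.
\end{proof}

We record three consequences. Here $\iota=\I_{(g,\infty)}$.
\begin{itemize}
\item[(F1)] For both kernels, $\E_u[|w^f-1|+|w^c-1|+|X^f-X^c|\wedge1]\le C(\omega\wedge1)$. Taking $S=0$ gives $|M^f\varphi(x^f)-M^c\varphi(x^c)|\le C\omega$ for $\varphi\in\mathcal A$.
\item[(F2)] Start either kernel at $(x,x)$ with $x\sim\mu$, and condition on $m(x)=m$. Then $X^s-m$ is sub-Gaussian, and $\|w^s-1\|_{16}+\|X^f-X^c\|_{16}\le Ch$. Indeed, $x-m$ is sub-Gaussian by \eqref{eq:model}, and $|a(x)|\le C|x-m|$. Tail bounds pass to the balanced kernel by Cauchy--Schwarz.
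\item[(F3)] Given $m(x)=m$, an Euler chain started at $x\sim\mu$ is at a sub-Gaussian distance from $m$ at times $1$ and $2$. So, except with probability $Ce^{-cD^2}$, the values of $\iota$ at times $0$ and $1$ and the value of $\varphi_g$ at time $2$ agree. In particular, $\eta_0^s(|M^s\varphi_g-\iota|)\le Ce^{-cD^2}$.
\end{itemize}
In the rest of this appendix we assume (A1--2) and \eqref{eq:G}. We often use $e^{-cD^2}\le Cp$.

\begin{lem}\label{lem:target}
In DW, and in MW with $D_0$ sufficiently large,
$$
cph_l-Ce^{-cD^2}\le[\eta_1^{l-1}-\eta_1^l](\varphi_g)\le Cph_l+Ce^{-cD^2}.
$$
Moreover, $[\eta_1^l-\eta_1^\infty](\varphi_g)\ge c_1ph_l-Ce^{-cD^2}$ for a constant $c_1>0$.
\end{lem}

\begin{proof}
On $(g,\infty)$ we have $G-1\le e^{-D^2}$. By (F3), $\eta_1^l(\varphi_g)=p/\eta_0^l(G)+\mathcal O(e^{-cD^2})$, and this extends to $l=\infty$ by taking the limit. Both claims therefore follow from
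\begin{equation}\label{eq:Gdiff}
ch\le\eta_0^f(G)-\eta_0^c(G)\le Ch.
\end{equation}
The difference in \eqref{eq:Gdiff} is $\E[G(X^f)-G(X^c)]$ for the kernel with $S=0$. Put $D'=D$ in DW and $D'=D_0$ in MW. Let $\mathsf B$ be the event that both paths stay within $D'/2$ of $m_*$ on $[0,1]$.

By (F2) and Cauchy--Schwarz, $\mathsf B^c$ contributes $\mathcal O(he^{-cD'})$. In MW, this is because $\Pb(\mathsf B^c)\le Ce^{-cD'}$. In DW, the same bound holds given $m(x)=-D$. Given $m(x)=D$, both paths end in $[0,\infty)$ except with probability $Ce^{-cD^2}$, and there $|G'|\le Ce^{-cD^2}$.

Within $D'/2$ of $m_*$, the drift is $m_*-x$, and $\mu$ equals $\alpha\mathcal N(m_*,\frac12)$ with $c\le\alpha\le C$. In the model with this linear drift and Gaussian initial law on all of $\R$, the event $\mathsf B^c$ again contributes $\mathcal O(he^{-cD'})$. Its Euler scheme at time $1$ is Gaussian, with mean $m_*$ and variance
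$$
\varsigma_h=\frac12+\frac{h\{1-(1-h)^{2/h}\}}{2(2-h)}=\frac12+\frac{1-e^{-2}}4h+\mathcal O(h^2).
$$
Hence
$$
\eta_0^f(G)-\eta_0^c(G)=\alpha\{(1+2\varsigma_h)^{-1/2}-(1+2\varsigma_{2h})^{-1/2}\}+\mathcal O(he^{-cD'}).
$$
The constants here depend only on $V$ and $\chi$, so \eqref{eq:Gdiff} holds for large $D'$.
\end{proof}

Call a centre \emph{wide} if it is either centre of DW, or a centre to the right of $g$ in MW. Within $D/2$ of a wide centre $m$, we have $a(x)=m-x$. Define its \emph{core} $\mathsf K_m=[m-\rho D,m+\rho D]$, where $\rho\le\frac12$ is a small constant. For $u\in\mathsf K_m^2$, put $z=1+|x^f-m|+|x^c-m|$.

The next lemma concerns the mean share of a particle in a normalized sum whose other weights add up to $t$.

\begin{lem}\label{lem:share}
Use the spring kernel with $S>0$. For $t\ge\frac12$, let $\kappa^s=\E_u[R^s/(R^s+t)]$.
\begin{enumerate}
\item[(a)] If a coordinate of $u$ lies in a core and $d\ge D/2$, then $\kappa^f,\kappa^c\le Ce^{-cD^2}$.
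\item[(b)] For every $u$, $|\kappa^f-\kappa^c|\le Ct^{-1}\min\{1,\omega^2e^{C\omega^2}/t\}$.
\item[(c)] If $u\in\mathsf K_m^2$, then $|\kappa^f-\kappa^c|\le Ct^{-1}\min\{hz,\omega^2,1\}+Ce^{-cD^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Here $|a(x^f)|\le Cd$. On $\{W^*\le d\}$, Lemma~\ref{lem:step}(a) gives $|\dot\Delta|\le Cd$. Thus $|\Delta_r|\ge d/2$ for $r\le c$, and $\Gamma\ge cD^2$. Since $\sqrt{R^s}=e^{Y/2-\Gamma/8}e^{-\Gamma/8}$ and the first factor has mean at most one, $\E_u[\sqrt{R^s};W^*\le d]\le e^{-cD^2}$. Now use $R/(R+t)\le1\wedge\sqrt{R/t}$ and $\Pb_u(W^*>d)\le Ce^{-cD^2}$.

(b) Since $\E_u[R^s]=1$, we have $\kappa^s\le1/t$ and
$$
0\le\frac1{1+t}-\kappa^s=\E_u\Big[\frac{t(R^s-1)^2}{(1+t)^2(R^s+t)}\Big]\le\frac{\Var(R^s)}{t^2}.
$$
Apply Lemma~\ref{lem:step}(b).

(c) In view of (b), only the bound with $hz$ remains. For small $\rho$, Lemma~\ref{lem:step}(a) keeps both paths within $D/2$ of $m$ on $\{W^*\le\rho D\}$. At the cost of $Ce^{-cD^2}$, we may therefore take $a(x)=m-x$ on all of $\R$.

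Let $\overline\Delta_r=\Delta_0e^{-(1+2S)r}$. The bound on the drifts gives $|\Delta_{\tau_s(r)}-\Delta_r|\le Ch(z+\Xi)$. With \eqref{eq:delta}, \eqref{eq:J} and Gronwall's inequality, we obtain
$$
\sup_{r\le1}|\Delta_{\tau_s(r)}-\overline\Delta_r|\le Ch(z+\Xi).
$$
Define $\overline R^s$ like $R^s$, with $\overline\Delta$ in place of $\Delta_{\tau_s}$. As $\overline\Delta$ is deterministic, $\overline R^f$ and $\overline R^c$ have the same law. Under $\overline R^s\Pb_u$, the process $W$ acquires a deterministic drift bounded by $Sz$, so the second moment of $\Xi$ is at most $Cz^2$. The relative entropy of $\overline R^s\Pb_u$ with respect to $\Q_u^s$ is thus
$$
\frac{S^2}2\,\E_u\Big[\overline R^s\int_0^1(\Delta_{\tau_s}-\overline\Delta_r)^2dr\Big]\le Ch^2z^2.
$$
Pinsker's inequality gives $\E_u|R^s-\overline R^s|\le Chz$. Finally, $R\mapsto R/(R+t)$ is $t^{-1}$-Lipschitz.
\end{proof}

Let $\mathcal F$ be generated by the initial points and the first transition. Write $\check\eta=\check\eta_0^N$ and $\overline v=\check\eta(\omega\wedge1)$. Let $\Omega_0$ be the event that $N^{-1}\sum_iw_0^{i,s}\ge\frac12$ for both $s$. By (F2), $\Pb(\Omega_0^c)\le Ch^2/N$. For $\phi\ge0$,
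\begin{equation}\label{eq:dom}
\overline\eta_0^{N,s}(\phi)\,\I_{\Omega_0}\le\frac4N\sum_iw_0^{i,s}\phi(X_0^{i,s}),\qquad \E[\overline\eta_0^{N,s}(\phi);\Omega_0]\le4\eta_0^s(\phi).
\end{equation}

\begin{lem}\label{lem:pairs}
The following hold for both kernels and all $N\ge1$.
\begin{enumerate}
\item[(a)] $\|\overline v\,\I_{\Omega_0}\|_2\le Cv_h$.
\item[(b)] In MW, $\|\check\eta(\omega)\I_{\Omega_0}\|_2\le Ch$. For a fixed $c_0>0$ and small $h_*$, also $\Pb(\Omega_0,\overline v>c_0)\le Ch/N$.
\item[(c)] For $m=\pm D$ in DW, and for $m=g+D$ in MW,
$$
\E\big[\check\eta\big(\min\{hz,\omega^2,1\}\I_{\mathsf K_m^2}\big);\Omega_0\big]\le Ch^{4/3}p+Ce^{-cD^2}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Drop the time index $0$ from the particles. Put $\gamma^s=w^sG(X^s)$ and $\xi=|\gamma^f-\gamma^c|+\gamma^c|X^f-X^c|$. By (F2), $\|\xi\|_8\le Ch$, also conditionally on the initial centre. Subtracting the two ratios shows that on $\Omega_0$, for any $\phi$, the quantity $|[\overline\eta_0^{N,f}-\overline\eta_0^{N,c}](\phi)|$ is at most
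\begin{equation}\label{eq:cdf}
\frac2N\sum_i\Big[|\gamma^{i,f}-\gamma^{i,c}|\big\{|\phi(X^{i,f})|+\overline\eta_0^{N,c}(|\phi|)\big\}+\gamma^{i,c}|\phi(X^{i,f})-\phi(X^{i,c})|\Big].
\end{equation}
Under the Wasserstein coupling, the probability that $r$ separates the two coordinates is $|[\overline\eta_0^{N,f}-\overline\eta_0^{N,c}]((r,\infty))|$. For an integer $j$, let $b_j=\check\eta((d\wedge1)\I_{\{j\le x^f<j+1\}})$. Integrating \eqref{eq:cdf} with $\phi=\I_{(r,\infty)}$ over $r\in[j-1,j+2]$ gives, on $\Omega_0$,
\begin{equation}\label{eq:bj}
b_j\le\frac CN\sum_i\xi^i\Big\{\I_{\{X^{i,f}\vee X^{i,c}>j-1\}}+\overline\eta_0^{N,c}((j-1,\infty))\Big\}.
\end{equation}
In particular, $\|b_j\I_{\Omega_0}\|_2\le Ch$. Let $B=C|\log h|^{1/2}$, with $C$ so large that the sub-Gaussian tails in (F3) are at most $Ch^4$ at $B$.

(a) In DW, $\mathcal O(B)$ unit intervals cover $\{|x-m(x)|\le B\}$. Summing over them,
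$$
\overline v\le\sum_jb_j+ChB+\overline\eta_0^{N,f}(|x-m(x)|>B).
$$
By \eqref{eq:dom}, the last term has second moment at most $Ch^4$ on $\Omega_0$. In MW, (a) follows from (b).

(b) Take $\phi=\I_{(r,\infty)}-\I_{\{r<0\}}$ in \eqref{eq:cdf} and integrate over $r\in\R$. Since $\int|\phi(x)|\,dr=|x|$ and $|a(x)|\le C|x|$, we get $\check\eta(\omega)\le CZ_1Z_2$ on $\Omega_0$, where
$$
Z_1=h+\frac1N\sum_i\xi^i(1+|X^{i,f}|),\qquad Z_2=\frac1N\sum_i\sum_sw^{i,s}(1+|X^{i,s}|).
$$
These are averages of independent terms with $L_4$ norms $\mathcal O(h)$ and $\mathcal O(1)$, which proves the first claim. Chebyshev's inequality gives $\Pb(Z_1>c\sqrt h)+\Pb(Z_2>1/\sqrt h)\le Ch/N$, which proves the second.

(c) By \eqref{eq:dom} and (F3), pairs in $\mathsf K_m^2$ with a coordinate farther than $B$ from $m$ contribute at most $Cph^4+Ce^{-cD^2}$. For the other pairs,
$$
\min\{hz,\omega^2,1\}\le\sqrt{hz}\,(\omega\wedge1)\le C\sqrt{hB}\,(d\wedge1+hB).
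$$
Also $\E[\overline\eta_0^{N,f}(\mathsf K_m);\Omega_0]\le Cp$. It suffices to show $\E[b_j;\Omega_0]\le Chp$ for the $\mathcal O(B)$ relevant intervals, as the total is then $C(hB)^{3/2}p$. In DW this is known, since $p=\frac12$. In MW, these intervals have $j-1>g$. Splitting according to the initial centre, (F2) and Cauchy--Schwarz give
$$
\E[\xi(1+w^c);X^f\vee X^c>g]\le Ch(p+e^{-cD^2})\le Chp.
$$
Insert \eqref{eq:dom} into \eqref{eq:bj}. The last display bounds the terms involving one particle. The terms involving two particles are bounded, by independence, by $C\E[\xi]\eta_0^c((g,\infty))\le Chp$.
\end{proof}

\section{Proof for the Threshold}

\begin{proof}[Proof of Theorem~\ref{theo:threshold}]
Let $B=B(D)\to\infty$, with $B=o(D)$ and $B^2=o(\log N)$. Call a pair \emph{regular} if both coordinates are within $B$ of $\{-D,D\}$, and \emph{split} if they have opposite signs. The following estimates on weights are uniform over regular pairs.

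For an unsplit regular pair, Lemma~\ref{lem:step}(b) gives
\begin{equation}\label{eq:unsplit}
\Q_u^s(R^s>N/\log N)\le Ce^{CB^2}N^{-1}\log N\to0.
\end{equation}
For a split regular pair, assume by symmetry that $x^s>0$. Under $\Q_u^s$, we have $dW=d\widetilde W\pm S\Delta_{\tau_s}dt$ for a Brownian motion $\widetilde W$. The rescaled system \eqref{eq:spring} is a finite recursion with Lipschitz coefficients and noise $\widetilde W/D\to0$. So $U^s/D\to1$, and the other coordinate divided by $D$ tends to $y^s$. Hence, in $\Q_u^s$-probability,
\begin{equation}\label{eq:split}
D^{-2}\log R^s=\pm\frac S{D^2}\int_0^1\Delta_{\tau_s}d\widetilde W+\frac{S^2}{2D^2}\int_0^1\Delta_{\tau_s}^2dt\to K^s.
\end{equation}

Let $\nu_n$ be the conditional law of $u_n^i$ given the past. Call it \emph{localized} if the mass of irregular pairs tends to zero in probability for every choice of $B\to\infty$. This holds for $n=0$. Let $\mathsf U$ be the set of unsplit pairs in case 1, and $\R^2$ in case 2. We claim that, if $\nu_n$ is localized, then for every uniformly bounded family $\phi=\phi_D$,
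\begin{equation}\label{eq:lln}
\frac1N\sum_iw_n^{i,s}\phi(X_n^{i,s})-\int_{\mathsf U}M^s\phi(x^s)\,\nu_n(du)\to0\quad\text{in probability}.
\end{equation}
Irregular pairs are negligible, because each weight has mean one. For regular pairs in $\mathsf U$, discard the weights above $N/\log N$. The discarded part has vanishing conditional mean, by \eqref{eq:unsplit} and, in case 2, \eqref{eq:split}. The remaining average has conditional variance $\mathcal O(1/\log N)$. In case 1, it remains to treat the regular split pairs. By Markov's inequality, with probability at least $1-1/\log N$ no weight exceeds $N\log N$. For these pairs, \eqref{eq:split} gives
$$
\E_u[R^s;R^s\le N\log N]=\Q_u^s(R^s\le N\log N)\to0.
$$
Their contribution therefore vanishes, and \eqref{eq:lln} follows.

In case 1, let $\alpha_n^\pm$ be the $\nu_n$-mass of the pairs whose coordinates both have sign $\pm$. Suppose that $\nu_n$ is localized and that $\alpha_n^\pm\ge3^{-n}/2$ with probability tending to one. By \eqref{eq:lln} and Lemma~\ref{lem:step}(a), for $\phi=\varphi_g$ and for $\phi=\iota$,
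$$
\eta_n^{N,s}(\phi)-\frac{\alpha_n^+}{\alpha_n^++\alpha_n^-}\to0,\qquad s\in\{f,c\}.
$$
In particular, $T_n^{l,N}(\varphi_g)\to0$. Next take $\phi=\I_{\{|x-m(x)|>B\}}$. Then $M^s\phi\to0$ uniformly on $\{|x-m(x)|\le\sqrt B\}$, so $\eta_n^{N,s}(\phi)\to0$. As $1\le G_n\le2$, the law $\nu_{n+1}$ is localized. For the Wasserstein coupling, $\alpha_{n+1}^\pm$ is the smaller of the masses that $\overline\eta_n^{N,f}$ and $\overline\eta_n^{N,c}$ give to the corresponding half-line. It is thus at least $\alpha_n^\pm/2-o_\Pb(1)$, which closes the induction.

In case 2, localization propagates in the same way. By \eqref{eq:lln} and induction, $[\eta_n^{N,s}-\eta_n^s](\phi)\to0$ for every uniformly bounded family $\phi$.
\end{proof}

\section{Proofs for the Bias}

Theorem~\ref{theo:bias} follows from Lemma~\ref{lem:target} and the first part of the next result.

\begin{prop}\label{prop:mean}
Assume (A1--2) and \eqref{eq:G}. Use the spring kernel with $S>0$, and put $T=T_1^{l,N}(\varphi_g)$. In DW, $|\E T|\le Ch^{4/3}+CNe^{-cD^2}$ for $N\ge1$. In MW, for $N\ge2$,
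$$
|\E T|\le Ch\Big\{\frac1N+p\Big(h^{1/3}+p^{1/2}+\frac1{\sqrt{\log N}}\Big)\Big\}+CNe^{-cD^2}.
$$
\end{prop}

\begin{proof}
For $N=1$, resampling has no effect. Two applications of Lemma~\ref{lem:step}(a) show that $T=0$ except with probability $Ce^{-cD^2}$. Let $N\ge2$.

By (F1), we can choose $c_0$ such that $\E[|w_1^{i,s}-1|\mid\mathcal F]\le C\overline v\le\frac14$ on $\Omega_1=\Omega_0\cap\{\overline v\le c_0\}$. By Lemma~\ref{lem:pairs}, $\Pb(\Omega_1^c)$ is at most $Cv_h^2$ in DW and $Ch/N$ in MW. Since $|T|\le1$, it suffices to bound $\E[T;\Omega_1]$. We condition on $\mathcal F$ and work on $\Omega_1$. The pairs of the second transition are then independent and identically distributed. Write $w^{i,s}=w_1^{i,s}$ and $\phi^{i,s}=\varphi_g(X_1^{i,s})$.

\emph{Step 1: replacement.} Replace the coarse particles by the fine ones, one at a time. Let
$$
\Sigma_i=\sum_{j<i}w^{j,f}+\sum_{j>i}w^{j,c},\qquad
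\theta_i=\frac1{\Sigma_i}\Big(\sum_{j<i}w^{j,f}\phi^{j,f}+\sum_{j>i}w^{j,c}\phi^{j,c}\Big)\in[0,1].
$$
Then $T=\sum_iI_i$, where
$$
I_i=(\phi^{i,f}-\theta_i)\frac{w^{i,f}}{w^{i,f}+\Sigma_i}-(\phi^{i,c}-\theta_i)\frac{w^{i,c}}{w^{i,c}+\Sigma_i}.
$$
The vector $(\Sigma_i,\theta_i)$ is independent of the $i$th pair and its transition.

\emph{Step 2: small denominators.} We always have $|I_i|\le|w^{i,f}-1|+|w^{i,c}-1|+|\phi^{i,f}-\phi^{i,c}|$. By (F1), the right side has mean at most $C\overline v$. If $\Sigma_i<(N-1)/2$, then the $N-1$ variables $(1-w)_+$ associated with its terms add up to more than $(N-1)/2$. They are independent, lie in $[0,1]$, and have means at most $C\overline v\le\frac14$. By Markov's inequality for the fourth central moment, this event has probability at most $C\overline v/N^2$. These events contribute $C\overline v^2/N$ in total, whose expectation on $\Omega_1$ is at most $Cv_h^2/N$.

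\emph{Step 3: reduction to Lemma~\ref{lem:share}.} Now suppose that $\Sigma_i=t\ge(N-1)/2\ge N/4$, and let $u=(x^f,x^c)$ be the $i$th resampled pair. By \eqref{eq:proper}, replacing $\phi^{i,s}$ by $\iota(x^s)$ changes the conditional mean of $I_i$ by at most $4N^{-1}|M^s\varphi_g-\iota|(x^s)$. By \eqref{eq:dom} and (F3), the total effect on $\E T$ is $\mathcal O(e^{-cD^2})$. After this replacement, the mean of $I_i$ given $u,\Sigma_i,\theta_i$ is
\begin{equation}\label{eq:Ii}
(\iota(x^f)-\theta_i)\kappa^f-(\iota(x^c)-\theta_i)\kappa^c.
\end{equation}
Call the cores \emph{regions}, and in MW add $\mathsf L=(-\infty,g]$ as one more region. By \eqref{eq:dom} and (F3), pairs with a coordinate outside all regions contribute $\mathcal O(Ne^{-cD^2})$. By Lemma~\ref{lem:share}(a), so do pairs whose coordinates lie in different regions.

\emph{Step 4: both coordinates in one core.} Here \eqref{eq:Ii} is at most $|\kappa^f-\kappa^c|$ in absolute value. Sum over $i$ and apply Lemma~\ref{lem:share}(c). The cores in Lemma~\ref{lem:pairs}(c) contribute $Ch^{4/3}p+CNe^{-cD^2}$. This completes the proof for DW.

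In MW, with $g=g_k$, the remaining cores lie to the right of $g_{k+1}$. We have $\eta_0^s((g_{k+1},\infty))\le Ce^{-8D}\le Cp^2$. In a core, $z=1+|a(x^f)|+|a(x^c)|$, and $\eta_0^s(a^4)\le C$ by (F3). By \eqref{eq:dom} and H\"older's inequality, these cores contribute $Chp^{3/2}+CNe^{-cD^2}$.

\emph{Step 5: both coordinates in $\mathsf L$.} Here \eqref{eq:Ii} is at most $\theta_i|\kappa^f-\kappa^c|$ in absolute value. Distinguishing whether $C\omega^2\le\frac12\log N$ in Lemma~\ref{lem:share}(b), we get
$$
|\kappa^f-\kappa^c|\le\frac{C\omega}{N\sqrt{\log N}}.
$$
Also $\E[\theta_i;\Sigma_i\ge N/4\mid\mathcal F]\le4\overline q$, where $\overline q=\sum_s\overline\eta_0^{N,s}(M^s\varphi_g)$. So the contribution is at most $C\E[\overline q\,\check\eta(\omega);\Omega_0]/\sqrt{\log N}$.

Consider $\zeta=w_0^sM^s\varphi_g(X_0^s)$, for a pair with initial point $x$. By (F3),
\begin{equation}\label{eq:zeta}
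\E[\zeta;x\le g]\le Ce^{-cD^2}.
\end{equation}
By (F2) and Cauchy--Schwarz, also $\E[\zeta^2;x\le g]\le Ce^{-cD^2}$, while $\E[\zeta+\zeta^2;x>g]\le Cp$. With \eqref{eq:dom}, this gives $\|\overline q\,\I_{\Omega_0}\|_2\le C(p+\sqrt{p/N})\le C(p+1/N)$. By Lemma~\ref{lem:pairs}(b), the contribution is at most $Ch(p+1/N)/\sqrt{\log N}$.
\end{proof}

\section{Proofs for the Variance and the Cost}

We use a standard expansion of ratios. Let $(\gamma^i,\phi^i)$ be independent copies of $(\gamma,\phi)$, where $\gamma$ is positive and bounded, $\E\gamma\ge1$, and $\phi\in[0,1]$. Let $\Pi=\E[\gamma\phi]/\E\gamma$ and $\widehat\Pi=\sum_i\gamma^i\phi^i/\sum_i\gamma^i$, and put
$$
H=\frac1N\sum_i\frac{\gamma^i(\phi^i-\Pi)}{\E\gamma},\qquad H'=\frac1N\sum_i\frac{\gamma^i}{\E\gamma}-1.
$$
Then $\widehat\Pi-\Pi=H-(\widehat\Pi-\Pi)H'$. Hence $|\widehat\Pi-\Pi|\le|H|+|H'|$ and $\|\widehat\Pi-\Pi-H\|_2\le C/N$.

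For a kernel with bounded weights, apply this with $(\gamma,\phi)=(w_0^sG(X_0^s),M^s\varphi(X_0^s))$. Then apply it, given $\mathcal F$, with $(\gamma,\phi)=(w_1^s,\varphi(X_1^s))$. Calling the linear terms $H_0^s$ and $H_1^s$, we obtain
\begin{equation}\label{eq:expand}
\big\|[\eta_1^{N,s}-\eta_1^s](\varphi)-H_0^s-H_1^s\big\|_2\le C/N,
\end{equation}
where $C$ depends only on the bound on the weights. Here $H_0^s$ is centred and $\mathcal F$-measurable, and $\E[H_1^s\mid\mathcal F]=0$. In particular, the ordinary PF has bias and MSE at most $C/N$ relative to $\eta_1^l(\varphi)$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The first bound follows from \eqref{eq:expand}. In the first application above, the fine and coarse versions of $(\gamma,\phi)$ differ by $\mathcal O(h)$ in $L_2$, by (F1) and (F2). Therefore
\begin{equation}\label{eq:weak}
|[\eta_1^f-\eta_1^c](\varphi)|\le Ch
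\end{equation}
and $\E[(H_0^f-H_0^c)^2]\le Ch^2/N$. In the second application, the two versions are bounded, and by (F1) they differ by $\mathcal O(\overline v)$ in conditional $L_1$ norm. Therefore $\E[(H_1^f-H_1^c)^2]\le C\E[\overline v]/N$. Lemma~\ref{lem:pairs}(a) and $\Pb(\Omega_0^c)\le Ch^2$ give $\E[\overline v]\le Cv_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cost}]
\emph{Upper bounds.} By \eqref{eq:weak}, we can take $h_L$ of order $\epsilon$ such that $|[\eta_1^L-\eta_1^\infty](\varphi)|\le\epsilon/4$ on $\mathcal A$. The choice $l_0=L$, $N_L=\lceil C\epsilon^{-2}\rceil$ gives the bound $C\epsilon^{-3}$. For the balanced kernel, let $l_0$ be the coarsest permitted level, and take
$$
N_{l_0}=\lceil C\epsilon^{-2}\rceil,\qquad N_l=\lceil C\epsilon^{-2}Lv_{h_l}\rceil\quad(l_0<l\le L).
$$
For large $C$, the sums $\sum_l1/N_l$ and $\sum_{l>l_0}v_{h_l}/N_l$ are at most small multiples of $\epsilon$ and $\epsilon^2$. By Proposition~\ref{prop:upper} and independence, the MSE is at most $\epsilon^2$. The cost is at most $C\epsilon^{-2}L\sum_{l\le L}v_{h_l}/h_l$, as claimed. Charging $N_l\log N_l$ for sorting would add only $\mathcal O(\epsilon^{-2}L^2)$.

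\emph{Lower bounds.} Take a barrier with $D^2\ge C_2|\log\epsilon|$, where $C_2$ is a large constant. In DW, this is the hypothesis on $\epsilon$. In MW, take the first such barrier, so that $p\ge e^{-C\sqrt{|\log\epsilon|}}$ and $p\to0$ as $\epsilon\to0$.

Consider an MLPF with the spring kernel and MSE at most $\epsilon^2$ for $\varphi_g$. We may assume that its cost is at most $\epsilon^{-3}$. Then $\sum_lN_l\le\epsilon^{-3}$ and $L\le3\log_2(1/\epsilon)$. By the choice of $C_2$, the terms of the form $CN_le^{-cD^2}$ below add up to at most $\epsilon$. By independence, each level has variance at most $\epsilon^2$.

At level $l_0$, the final particles are conditionally independent and identically distributed. The variance of their average is thus at least $\Var(\varphi_g(X_1^1))/N_{l_0}$. As $1\le G\le2$, the law of $X_1^1$ dominates $\frac12\mu M^{l_0}M^{l_0}$. By (F3), $\varphi_g(X_1^1)$ equals $1$ with probability at least $cp$, and $0$ with probability at least $c$. Hence
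\begin{equation}\label{eq:N0}
N_{l_0}\ge cp\,\epsilon^{-2}.
\end{equation}
The particle bias of this level is at most $C/N_{l_0}\le\epsilon$, and the total bias is at most $\epsilon$. Writing $T^l=T_1^{l,N_l}(\varphi_g)$, Lemma~\ref{lem:target} gives
\begin{equation}\label{eq:need}
c_1ph_{l_0}\le3\epsilon+\sum_{l>l_0}|\E T^l|.
\end{equation}
In DW, Proposition~\ref{prop:mean} bounds the sum by $Ch_{l_0}^{4/3}+\epsilon$. For small $h_*$, this forces $h_{l_0}\le C\epsilon$. By \eqref{eq:N0}, the cost is at least $c\epsilon^{-3}$.

In MW, choose first a large constant $\beta$, then $h_*$ small, and then $\epsilon$ small. By Proposition~\ref{prop:mean}, each level with $N_l\ge\beta/p$ satisfies
$$
|\E T^l|\le\tfrac12c_1ph_l+CN_le^{-cD^2}.
$$
Consider a level with $N_l<\beta/p$. The event $\mathsf E$ that all its initial points lie to the left of $g$ has probability $(1-p)^{N_l}\ge e^{-2\beta}$. Let $\Omega_0'$ be defined like $\Omega_0$, with the weights of the second transition. By Markov's inequality, (F1) and Lemma~\ref{lem:pairs}(a), we have $\Pb((\Omega_0\cap\Omega_0')^c)\le Ch_*$. So $\mathsf E'=\mathsf E\cap\Omega_0\cap\Omega_0'$ has probability at least $e^{-2\beta}/2$.

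On $\Omega_0'$, we have $|T^l|\le2N_l^{-1}\sum_{i,s}w_1^{i,s}\varphi_g(X_1^{i,s})$. By \eqref{eq:dom} and \eqref{eq:zeta},
$$
\E[|T^l|;\mathsf E']\le2\E[\overline q;\mathsf E\cap\Omega_0]\le Ce^{-cD^2}.
$$
Consequently
$$
|\E T^l|\,\Pb(\mathsf E')\le\Var(T^l)^{1/2}+\E[|T^l|;\mathsf E']\le2\epsilon.
$$
Insert the bounds for both kinds of level into \eqref{eq:need}, and use $\sum_{l>l_0}h_l\le h_{l_0}$. This gives $ph_{l_0}\le C\epsilon|\log\epsilon|$. By \eqref{eq:N0}, the cost is at least
$$
\frac{cp^2\epsilon^{-3}}{|\log\epsilon|}\ge\epsilon^{-3}e^{-C\sqrt{|\log\epsilon|}}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $\nu$ be the coupling that is used. By \eqref{eq:expand} and the orthogonality of the two linear terms, it suffices to bound $N\E[(H_1^f-H_1^c)^2]$ from below. Conditioning on the resampled pair and using \eqref{eq:proper},
$$
N\E[(H_1^f-H_1^c)^2\mid\mathcal F]\ge\Var_\nu\big(M^f\varphi_g(x^f)-M^c\varphi_g(x^c)\big).
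$$
Replacing $M^s\varphi_g$ by $\iota$ changes the right side by at most $C\sum_s\overline\eta_0^{N,s}(|M^s\varphi_g-\iota|)$. The variable $\iota(x^f)-\iota(x^c)$ is integer valued. Its mean $\delta_N=[\overline\eta_0^{N,f}-\overline\eta_0^{N,c}](\iota)$ does not depend on $\nu$, and its variance is at least $|\delta_N|(1-|\delta_N|)$.

By the law of large numbers, bounded convergence and (F3), the lower limit is at least $|\delta|(1-|\delta|)-Ce^{-cD^2}$, where $\delta=[\eta_1^f-\eta_1^c](\varphi_g)$. Lemma~\ref{lem:target} gives the first claim. For the second, take the first barrier of MW with $D^2\ge C|\log h|$. Then $e^{-cD^2}\le h^2$ and $p\ge e^{-C\sqrt{|\log h|}}$.
\end{proof}

\end{document}
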